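\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Risk-Sharing under limited liability: an exact existence criterion and the effect of the wage bounds on the action}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the single-period Risk-Sharing Principal-Agent problem with a wage floor and possibly a wage cap. The Principal's utility is concave. The Agent's utility need only be continuous, strictly increasing and dominated by an increasing affine function; when it is not concave, the probability space is assumed atomless. We determine exactly which of these Agents admit an optimal contract in every well-posed problem with a floor alone. All concave Agents do, and the criterion is not the same for integrable and for square integrable wages. For differentiable concave utilities, additive production and quadratic cost, we then prove that the optimal action is unique and nondecreasing in both bounds. For general production that increases stochastically with the action, monotonicity in the floor holds for all Principals and technologies if and only if the Agent's absolute risk aversion is nonincreasing. For the cap, the condition is that it be nondecreasing.
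\end{abstract}

\section{Introduction}

When a Principal can observe the work of an Agent, a contract has two things to settle: how much the Agent works, and who bears the risk. This is the Risk-Sharing, or first-best, problem, against which the cost of Moral Hazard is measured. With unrestricted wages its solution follows the rule of Borch \cite{Borch}. Actual wages are restricted by minimum wages, limited liability and pay bands, and one would like to know whether an optimal contract still exists and how it responds to these restrictions.

Under Moral Hazard these questions have a long history. Jewitt, Kadan and Swinkels \cite{JKS} establish existence and the option form of the wage under bounded payments, and Kadan, Reny and Swinkels \cite{KRS} give a general existence theory. Kadan and Swinkels \cite{KS} find sufficient conditions under which a higher minimum payment \emph{lowers} the induced effort.

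Our starting point is the Risk-Sharing counterpart studied by Martin \cite{Martin}, in which both utilities are concave and wages are square integrable. Her main theorem gives a maximizer under a floor and a cap when the Principal's expected utility is upper semicontinuous. With a floor alone it also requires bounded noise and $U_P'''\ge0$, where $U_P$ is the Principal's utility. A separate argument covers two exponential utilities. She derives a truncated Borch rule as a necessary condition, and shows that with a floor alone the action is at least its unconstrained level. She does not compare the actions under two different floors.

Two other lines of work bear on existence. For concave utilities, allocations can be improved to comonotone ones \cite{LR}, which supplies compactness \cite{FS}. Blier-Wong and Lauzier \cite{BL} show that this improvement respects constant bounds, so existence for a concave Agent could also be reached by that route. Without concavity the improvement is unavailable; see \cite{LLWW} for risk sharing in that case. The classical tool is then the theorem of Aumann and Perles \cite{AP} on atomless spaces, which needs a sublinear growth condition. Related concavification arguments appear in portfolio choice \cite{Reichlin}. In continuous time, Huang and Touzi \cite{HT} give an example in which a non-concave Principal has no optimal contract.

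Our first result, Theorem \ref{th:exist}, replaces the sufficient conditions of \cite{Martin} by a necessary and sufficient one. Let the Agent's utility $U_A$ be continuous, strictly increasing and dominated by an increasing affine function, and let the probability space be atomless. Put $s=\limsup_{z\to\infty}U_A(z)/z$. Every well-posed problem with a concave Principal and a floor alone has an optimal wage in $L^p$ if and only if, on each half-line $[f,\infty)$, the set of maximizers of $U_A(z)-sz$ is empty or large. For $p=1$, large means unbounded. For $1<p<\infty$, it means meeting every interval $[N,CN]$, $N\ge1$, for some constant $C$. With a cap no such condition is needed.

Concave utilities and utilities of sublinear growth both satisfy this criterion. In particular, all the additional hypotheses of the existence theorems of \cite{Martin} can be removed. As in \cite{AP,JKS}, the proof maximizes a Lagrangian state by state. The new part is the analysis of the critical multiplier, at which this Lagrangian stops being coercive, together with the converse.

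Our second result concerns the action, for differentiable concave utilities. In the model of \cite{Martin}, Theorem \ref{th:mono} shows that the optimal action is nondecreasing in the floor and in the cap, and nonincreasing in the reservation wage. If one utility is strictly concave, any rise of the bounds that alters the contract raises the action strictly. For the floor, this is the opposite direction to the one in \cite{KS}. Theorem \ref{th:general} then identifies the preferences for which monotonicity in either bound survives under every stochastically increasing technology. Both results rest on a single crossing property in the sense of Milgrom and Shannon \cite{MS}. We make no claim about the Moral Hazard problem.

Section \ref{sec:model} sets out the model and Section \ref{sec:exist} proves the existence criterion. Section \ref{sec:char} gives necessary and sufficient optimality conditions, and Section \ref{sec:action} studies the action.

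\section{The Risk-Sharing problem with wage bounds}\label{sec:model}

Fix a probability space $(\Omega,\mathcal F,\PP)$ and $p\in[1,\infty)$. The Agent's action $a$ lies in a closed set $A\subset\R_+$. It produces an output $X^a\in L^p$ and costs him $\kappa(a)\ge0$. Given a floor $m\in\R$, a cap $M\in[m,\infty]$ and a reservation wage $y\in\R$, the Principal solves
\begin{equation}\label{eq:P}
\sup_{(W,a)\in L^p\times A}\E[U_P(X^a-W)]
\end{equation}
subject to the wage bounds and the participation constraint,
\begin{equation}\label{eq:constraints}
m\le W\le M\quad\text{a.s.},\qquad \E[U_A(W-\kappa(a))]\ge U_A(y).
\end{equation}
A contract satisfying \eqref{eq:constraints} is \emph{admissible}.

\begin{Assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item $U_P:\R\to\R$ is concave and strictly increasing.
\item $U_A:\R\to\R$ is continuous and strictly increasing, and $U_A(z)\le\alpha+\beta z$ on $\R$ for some $\alpha\in\R$ and $\beta>0$.
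\item $U_A$ is concave or $\PP$ is atomless.
\item $\kappa$ is continuous and $a\mapsto X^a$ is continuous for the $L^1$ norm. If $A$ is unbounded, $\E[X^a]-\kappa(a)\to-\infty$ as $a\to\infty$.
\end{enumerate}
\end{Assumption}

Every concave strictly increasing $U_A$ satisfies items 2 and 3. For $W\ge m$ in $L^p$, the Agent's expected utility is finite and the Principal's lies in $[-\infty,\infty)$. The problem is \emph{well-posed} if some admissible contract gives the Principal a finite expected utility.

The \emph{standard model} is
\[
A=\R_+,\qquad X^a=x_0+a+B,\qquad \kappa(a)=Ka^2/2,
\]
with $x_0\in\R$, $B\in L^p$ and $K>0$. Negative actions would be dominated and are omitted. The setting of \cite{Martin} is this model with $p=2$, twice differentiable concave utilities, $0\le m\le y\le M$ and $\E|U_P(X^0-y)|<\infty$. It is well-posed because $(y,0)$ is admissible.

The existence criterion involves
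\[
s=\limsup_{z\to\infty}\frac{U_A(z)}z\in[0,\beta],\qquad g(z)=U_A(z)-sz,\qquad T_f=\operatorname*{argmax}_{z\ge f}g(z).
\]

\begin{Definition}
A set $T\subset\R$ is \emph{$1$-large} if it is unbounded above. For $p>1$, it is \emph{$p$-large} if there is $C$ such that $T\cap[N,CN]\ne\emptyset$ for all $N\ge1$. The utility $U_A$ satisfies condition $(C_p)$ if, for every $f\in\R$, the set $T_f$ is empty or $p$-large.
\end{Definition}

The number $s$ and condition $(C_p)$ are unchanged when $U_A$ is replaced by $U_A(\cdot-k)$.

\begin{Example}\label{ex}
\leavevmode
\begin{enumerate}
\item If $U_A$ is concave, then $g$ is nondecreasing and $T_f$ is empty or a half-line. So $(C_p)$ holds for all $p$.
\item If $s=0$, then $T_f$ is empty and $(C_p)$ holds for all $p$.
\item $U_A(z)=z+\frac12\sin z$ belongs to neither class and satisfies $(C_p)$ for all $p$.
\item $U_A(z)=z+e^{-z^2}$ satisfies $(C_p)$ for no $p$, since $T_f$ is a single point.
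\item Let $U_A(z)=z-\eta(z)$, where $\eta\ge0$ is smooth and bounded and $|\eta'|\le\frac12$. If the zero set of $\eta$ is $\{2^n:n\ge1\}$, then $(C_p)$ holds for all $p$. If it is $\{n!:n\ge1\}$, then $(C_p)$ holds only for $p=1$.
\end{enumerate}
\end{Example}

\section{Existence of maximizers}\label{sec:exist}

\subsection{Preliminary results for a fixed action}\label{sec:fixed}

Let $X\in L^p$, and let $u$ satisfy items 2 and 3 of Assumption \ref{ass} in place of $U_A$. Define $s$ from $u$, and suppose that $u$ satisfies $(C_p)$ if $M=\infty$. Let $r=u(c)$ be a point of the range of $u$. For problem \eqref{eq:P} these data will be $X=X^a$, $u=U_A(\cdot-\kappa(a))$ and $c=y+\kappa(a)$. Put $I=[m,M]\cap\R$ and, with $\sup\emptyset=-\infty$,
\[
V=\sup\big\{\E[U_P(X-W)]:\ W\in L^p,\ W\in I\text{ a.s.},\ \E[u(W)]\ge r\big\}.
\]
For $\lambda\ge0$ set
\[
L_\lambda(x,w)=U_P(x-w)+\lambda(u(w)-r),\qquad H_\lambda(x)=\sup_{w\in I}L_\lambda(x,w).
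\]
Let $\sigma\in(0,\infty]$ be the supremum of the slopes of $U_P$. The \emph{critical multiplier} is
\[
\Lambda=\begin{cases}\sigma/s&\text{if }M=\infty,\ s>0\text{ and }\sigma<\infty,\\ \infty&\text{otherwise.}\end{cases}
\]
If $w_\lambda$ and $w_\mu$ maximize $L_\lambda(x,\cdot)$ and $L_\mu(x,\cdot)$ on $I$, adding the two optimality inequalities gives $(\mu-\lambda)(u(w_\mu)-u(w_\lambda))\ge0$. Hence
\begin{equation}\label{eq:order}
\lambda<\mu\quad\Longrightarrow\quad w_\lambda\le w_\mu .
\end{equation}

\begin{Lemma}\label{lem:sub}
Let $0\le\lambda_0<\Lambda$. There is $C$ such that, for all $\lambda\in[0,\lambda_0]$ and $x\in\R$, the maximizers of $L_\lambda(x,\cdot)$ on $I$ form a nonempty compact subset of $[m,C(1+|x|)]$, and $H_\lambda(x)\le C(1+|x|)$.

The least and greatest maximizers $w^-_\lambda(x)$ and $w^+_\lambda(x)$ are Borel in $x$. Moreover $w^-_\mu\downarrow w^+_\lambda$ as $\mu\downarrow\lambda$, and $w^-_\mu\uparrow w^-_\lambda$ as $\mu\uparrow\lambda$.
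\end{Lemma}

\begin{proof}
The claim on the set of maximizers is clear if $M<\infty$. Otherwise, choose $s'>s$ and a supergradient $\tau$ of $U_P$ at some point $b$ such that $\tau>\lambda_0s'$. Choose $C_0$ with $u(w)-u(m)\le C_0+s'w$ for $w\ge m$. For $w\ge \underline w:=\max(m,x-b)$,
\[
L_\lambda(x,w)-L_\lambda(x,\underline w)\le-\tau(w-\underline w)+\lambda_0(C_0+s'w).
\]
This is negative once $w>C(1+|x|)$, for a suitable $C$. The bound on $H_\lambda$ follows, after enlarging $C$, because $U_P$ and $u$ have affine majorants.

A finite limit of maximizers is a maximizer. Thus $w^-_\lambda$ is lower semicontinuous and $w^+_\lambda$ is upper semicontinuous in $x$. The same fact and \eqref{eq:order} give the limits in $\mu$.
\end{proof}

Call $(W,\lambda)$ a \emph{Borch pair} if $W$ is admissible for $V$, $\lambda\ge0$, $W$ maximizes $L_\lambda(X,\cdot)$ on $I$ almost surely, and $\lambda(\E[u(W)]-r)=0$. Any admissible $W'$ satisfies
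\begin{equation}\label{eq:weak}
\E[U_P(X-W')]\le\E[L_\lambda(X,W')]\le\E[H_\lambda(X)].
\end{equation}
For the wage of a Borch pair both inequalities are equalities, so that wage attains $V$.

\begin{Proposition}\label{prop:fixed}
If $c<M$, a Borch pair exists. If $c=M$, the only admissible wage is $M$, and if $c>M$ there is none. In all cases
\begin{equation}\label{eq:dual}
V=\inf_{0\le\lambda<\Lambda}\E[H_\lambda(X)].
\end{equation}
\end{Proposition}

\begin{proof}
If $c\ge M$, the claims on admissible wages are clear. As $\lambda\uparrow\infty$, $H_\lambda(x)$ decreases to $U_P(x-M)$ when $c=M$ and to $-\infty$ when $c>M$. So \eqref{eq:dual} follows by monotone convergence. If $c\le m$, then $(m,0)$ is a Borch pair and \eqref{eq:dual} holds. Assume from now on that $m<c<M$.

\emph{Step 1: mixing.} It is enough to find $\lambda$ and $W^\pm\in L^p$, both maximizing $L_\lambda(X,\cdot)$ almost surely, such that
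\begin{equation}\label{eq:bracket}
\E[u(W^-)]\le r\le\E[u(W^+)].
\end{equation}
Indeed, if $u$ is concave, put $W_t=(1-t)W^-+tW^+$. If $\PP$ is atomless, take increasing events $F_t$ with $\PP(F_t)=t$, and let $W_t$ equal $W^+$ on $F_t$ and $W^-$ elsewhere. In either case $W_t$ is a maximizer, and $\E[u(W_t)]$ is continuous on $[0,1]$, so it takes the value $r$.

\emph{Step 2: the subcritical case.} Let
\[
\lambda^*=\sup\{\lambda\in[0,\Lambda):\E[u(w_\lambda^-(X))]\le r\}.
\]
The set contains $0$. If $\lambda^*<\Lambda$, Lemma \ref{lem:sub} and dominated convergence give \eqref{eq:bracket} for $W^\pm=w^\pm_{\lambda^*}(X)$. Then \eqref{eq:dual} follows from \eqref{eq:weak}.

\emph{Step 3: the critical case.} Suppose that $\lambda^*=\Lambda$, and let $\overline W\in[m,\infty]$ be the increasing limit of $w^-_\lambda(X)$ as $\lambda\uparrow\Lambda$. With $u(\infty)=\sup u$, monotone convergence gives $\E[u(\overline W)]\le r$.

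First, $\Lambda<\infty$. Otherwise, for $w\in I$ with $w>\overline W(\omega)$, we would have at $\omega$
\[
L_\lambda(X,w)-H_\lambda(X)\ge U_P(X-w)-U_P(X-m)+\lambda\big(u(w)-u(\overline W)\big)\longrightarrow\infty,
\]
which is impossible. This would force $\overline W=M$ and $u(M)\le r$, contrary to $c<M$.

Hence $M=\infty$, $s>0$ and $\sigma<\infty$. Since $u(\infty)=\infty$, $\overline W$ is finite almost surely. It maximizes $L_\Lambda(X,\cdot)$, and by \eqref{eq:order} it is the least maximizer. Write
\begin{equation}\label{eq:split}
L_\Lambda(x,w)=\big[U_P(x-w)+\sigma w\big]+\Lambda\big[u(w)-sw\big]-\Lambda r .
\end{equation}
The first bracket is nondecreasing in $w$. Let $T$ be the set of maximizers of the second bracket on $[m,\infty)$. By $(C_p)$, $T$ is empty or unbounded. In both cases, every $w\ge m$ outside $T$ has a point to its right where the second bracket is strictly larger. Therefore $\overline W\in T$ almost surely. In particular $T$ is nonempty, and so it is $p$-large.

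We claim that $\overline W\in L^p$. On $T$ the function $u(w)-sw$ is constant, so $\E[u(\overline W)]\le r$ gives $\overline W\in L^1$. Let $p>1$, and fix one $\omega$ at which $\overline W$ is finite. Comparison with arbitrarily large points of $T$ shows that the first bracket, for $x=X(\omega)$, is constant on $[\overline W(\omega),\infty)$. Thus $U_P$ has slope $\sigma$ on some half-line $(-\infty,b]$. Consequently, for every $x$, each point of $T\cap[x-b,\infty)$ maximizes both brackets. As $\overline W$ is the least maximizer and $T$ is $p$-large, $\overline W\le C(1+|X-b|)$. This proves the claim.

Take $t\in T$ with $t\ge c$. By \eqref{eq:split}, $\max(\overline W,t)$ is also a maximizer. So \eqref{eq:bracket} holds for $W^-=\overline W$ and $W^+=\max(\overline W,t)$, and there is a Borch pair with multiplier $\Lambda$. Finally, $H_\lambda\le H_\Lambda+(\Lambda-\lambda)(r-u(m))$ for $\lambda<\Lambda$. Together with \eqref{eq:weak}, this gives \eqref{eq:dual}.
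\end{proof}

\begin{Lemma}\label{lem:usc}
$V$ depends on $X$ only through its law. With $u(\cdot-k)$ in place of $u$, it is upper semicontinuous in $(X,k,m,M,r)$. Here $X$ varies in $L^p$ with the $L^1$ norm, and $M$ either varies among finite values or stays equal to $\infty$.
\end{Lemma}

\begin{proof}
The first claim follows from \eqref{eq:dual}. Under the stated variations $\Lambda$ does not change. Fix $\lambda<\Lambda$. The constant in the proof of Lemma \ref{lem:sub} can be chosen locally uniformly in the parameters. By the maximum theorem, $H_\lambda$ is therefore continuous in $(x,k,m,M,r)$.

Let the parameters converge, let $X_n\to X$ in $L^1$, and write $H^n_\lambda$ for the corresponding functions. Along any subsequence with $X_n\to X$ almost surely, Fatou's lemma applies to $C(1+|X_n|)-H^n_\lambda(X_n)\ge0$. It follows that $\limsup\E[H_\lambda^n(X_n)]\le\E[H_\lambda(X)]$. By \eqref{eq:dual}, $V$ is an infimum of upper semicontinuous functions.
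\end{proof}

\subsection{An exact existence theorem}

\begin{Theorem}\label{th:exist}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item If $M<\infty$, every well-posed problem \eqref{eq:P}--\eqref{eq:constraints} has a maximizer.
\item If $M=\infty$ and $U_A$ satisfies $(C_p)$, every well-posed problem has a maximizer.
\item Suppose that $U_A$ does not satisfy $(C_p)$. For every $K>0$ there are a smooth concave $U_P$ with $U_P'>0$, a noise $B\in L^p$, and numbers $x_0$ and $m\le y$ for which the standard model with $M=\infty$ is well-posed and has no maximizer.
\end{enumerate}
\end{Theorem}

\begin{proof}
\emph{Statements 1 and 2.} Let $V_a$ be the value for the fixed action $a$. It is upper semicontinuous in $a$ by Lemma \ref{lem:usc}. Participation implies $\E[W]\ge\kappa(a)+(U_A(y)-\alpha)/\beta$, so Jensen's inequality gives
\[
V_a\le U_P\big(\E[X^a]-\kappa(a)-(U_A(y)-\alpha)/\beta\big).
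\]
If $A$ is unbounded, the right side tends to $-\infty$ as $a\to\infty$. Thus $V_a$ attains its supremum, which is finite by well-posedness. Proposition \ref{prop:fixed} provides an optimal wage for a maximizing action.

\emph{Statement 3.} By Example \ref{ex}, $s>0$ and $U_A$ is not concave, so $\PP$ is atomless. Choose $f$ such that $T_f$ is nonempty and not $p$-large, with $T_f$ bounded if such a choice is possible. Set $m=f$ and $x_0=-1/(2K)$. We shall take $U_P(x)=x-\psi(x)$, where $\psi\ge0$ is smooth and convex and $0\le\psi'\le\frac12$. As $U_P$ is Lipschitz, the problem is well-posed for any $y\ge m$.

Fix an action $a$ and write
\[
k=\kappa(a),\qquad S=X^a-k\le B,\qquad \xi=W-k,\qquad r=U_A(y),\qquad \gamma=\max_{z\ge f-k}g(z).
\]
The maximum exists, and $T_{f-k}\subset[f-k,f)\cup T_f$. Since $s\xi=U_A(\xi)-g(\xi)$, the Principal's expected utility equals $\E[S]-(r-\gamma)/s-\ell(\xi)$, where
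\[
\ell(\xi)=\frac{\E[U_A(\xi)]-r}{s}+\frac{\E[\gamma-g(\xi)]}{s}+\E[\psi(S-\xi)].
\]
For an admissible wage all three terms are nonnegative. It suffices to choose $\psi$, $B$ and $y$ so that, for every $a$, the infimum of $\ell$ is $0$ and is not attained.

\emph{Case 1: $T_f$ is bounded.} Take $\psi=0$, $B=0$ and $y>\max T_f$. If $\ell(\xi)=0$, then $\xi\in T_{f-k}$. So $\xi<y$, which violates participation.

Next take $z_0\in T_{f-k}$ and $z_n\to\infty$ with $g(z_n)/z_n\to0$. For large $n$, let $\xi_n$ equal $z_n$ with probability
\[
\varepsilon_n=\frac{r-U_A(z_0)}{U_A(z_n)-U_A(z_0)}=O(1/z_n),
\]
and $z_0$ otherwise. Participation binds, and $\ell(\xi_n)=\varepsilon_n(\gamma-g(z_n))/s\to0$.

\emph{Case 2: $T_f$ is unbounded.} Then $p>1$. By the choice of $f$, the set $T_{f-k}$ is unbounded too. It therefore meets $T_f$, and hence contains it. Since $T_f$ is not $p$-large, for each $n\ge1$ it misses an interval $[N,2^{2n+1}N]$ with $N\ge1$. Putting $N_n=2^nN$, we obtain
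\[
N_n\ge2^n,\qquad t_n:=\min\big(T_f\cap[N_n,\infty)\big)>2^{n+1}N_n .
\]
Partition $\Omega$ into events $\Omega_n$ with probabilities proportional to $t_n^{-p}$. Put $B=2N_n$ and $R=t_n$ on $\Omega_n$. Then
\[
B\le R,\qquad B\in L^p,\qquad R\in L^1\setminus L^p .
\]
Choose $y\ge m$ with $U_A(y)>\E[U_A(R)]$, which is possible since $s>0$. Let $\psi$ vanish exactly on $(-\infty,0]$.

If $\ell(\xi)=0$, then $\xi\in T_{f-k}$ and $\xi\ge S$. For large $n$ we have $S\ge\max(N_n,f)$ on $\Omega_n$, so $\xi\ge t_n$ there. This contradicts $\xi\in L^p$.

Finally, let $z_0=\min T_f$, and let $\xi_j$ equal $R$ on $\Omega_1\cup\dots\cup\Omega_j$ and $z_0$ elsewhere. Then $\xi_j\le R$, so $\E[U_A(\xi_j)]<r$. Choose $t\in T_f$ larger than $y$ and than all values of $\xi_j$. Replace $\xi_j$ by $t$ on an event chosen, as in Step 1 above, so that participation binds. The resulting $\xi_j'$ is bounded, takes its values in $T_f$, and satisfies
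\[
\ell(\xi_j')\le\sum_{n>j}\E[\psi(B-z_0)\mathbf 1_{\Omega_n}]\longrightarrow0.\qedhere
\]
\end{proof}

\begin{Remark}
For a concave Agent, well-posedness alone gives a maximizer, on any probability space and with or without a cap. This contains both existence theorems of \cite{Martin}. For the factorial utility of Example \ref{ex}, an integrable optimal wage always exists, but the problem posed in $L^2$ can have no solution.
\end{Remark}

\section{Characterization of the optimal contract}\label{sec:char}

From now on all utilities are concave and differentiable, with positive derivatives. In this section we consider the standard model and assume
\begin{equation}\label{eq:H}
y<M,\qquad \E[U_P(X^0-m)]>-\infty .
\end{equation}
The assumptions of \cite{Martin} imply \eqref{eq:H} unless $y=M$, in which case $(M,0)$ is the only admissible contract. The next lemma, in the notation of Section \ref{sec:fixed}, shows that \eqref{eq:H} implies well-posedness.

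\begin{Lemma}\label{lem:slater}
If $c<M$ and $\E[U_P(X-m)]>-\infty$, there is a bounded $I$-valued wage $W$ with $\E[u(W)]>r$ and $\E[U_P(X-W)]>-\infty$.
\end{Lemma}

\begin{proof}
Choose $c'\in I$ with $c'>c$. Pay $m$ on $\{X<-N\}$ and $c'$ elsewhere, with $N$ large.
\end{proof}

Truncated Borch rules are classical in insurance \cite{Raviv}. Conditions \eqref{eq:borch} and \eqref{eq:foc} below are those that \cite{Martin} derives as necessary when the expected utilities are G\^ateaux differentiable. We need them without that hypothesis, together with uniqueness of the action and saturation of participation under a cap.

\begin{Theorem}\label{th:char}
Under \eqref{eq:H}, an admissible contract $(W,a)$ is optimal if and only if there is $\lambda>0$ such that, with $\pi=U_P'(X^a-W)$ and $q=U_A'(W-\kappa(a))$,
\begin{gather}
\E[U_A(W-\kappa(a))]=U_A(y),\label{eq:bind}\\
\pi\le\lambda q\ \text{ a.s.\ on }\{W>m\},\qquad \pi\ge\lambda q\ \text{ a.s.\ on }\{W<M\},\label{eq:borch}\\
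\E[\pi]=\lambda Ka\,\E[q].\label{eq:foc}
\end{gather}
The optimal action is unique and positive. The optimal wage is unique if $U_P$ or $U_A$ is strictly concave.
\end{Theorem}

\begin{proof}
Put $\mathcal L(w,a)=U_P(X^a-w)+\lambda U_A(w-\kappa(a))$, a concave function of $(w,a)$. If the conditions hold, every admissible $(W',a')$ satisfies
\[
\mathcal L(W',a')\le\mathcal L(W,a)+(\lambda q-\pi)(W'-W)+(\pi-\lambda Kaq)(a'-a).
\]
The middle term is nonpositive. The last has mean zero, $q$ being bounded. Taking expectations and using \eqref{eq:bind} proves optimality.

Conversely, let $(W,a)$ be optimal. Consider the convex set of contracts that respect the wage bounds and give the Principal a finite utility. On it we have a concave program with one scalar constraint, and Lemma \ref{lem:slater} supplies a Slater point with action $0$. By the Lagrange multiplier theorem \cite[Section 8.3]{Luenberger}, there is $\lambda\ge0$ such that $(W,a)$ maximizes $\E[\mathcal L]$ on this set, with complementary slackness. If $\lambda=0$, increasing $a$ increases $\E[\mathcal L]$. So $\lambda>0$ and \eqref{eq:bind} holds.

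For rational $w\in I$ and $n\ge1$, the event $\{\mathcal L(w,a)>\mathcal L(W,a),\ |B|\le n\}$ is null, since otherwise paying $w$ on it would increase $\E[\mathcal L]$. Thus $W$ maximizes $\mathcal L(\cdot,a)$ on $I$ almost surely, which is \eqref{eq:borch}.

The function $a'\mapsto\E[\mathcal L(W,a')]$ is finite on $\R_+$. On $\{W=m\}$ this follows from \eqref{eq:H}. On $\{W>m\}$ we have $\pi\le\lambda U_A'(m-\kappa(a))$, so either $U_P$ is Lipschitz or $X^a-W$ is bounded below on this event. By monotone convergence of difference quotients, the right derivative at $a$ is $\E[\pi]-\lambda Ka\E[q]$, and so is the left derivative if $a>0$. This expression is positive when $a=0$. Hence $a>0$ and \eqref{eq:foc} holds.

The midpoint of two optimal contracts is optimal. If their actions differed, strict convexity of $\kappa$ would make participation slack there, contrary to \eqref{eq:bind}. If only their wages differed, strict concavity of $U_A$ would have the same effect, and strict concavity of $U_P$ would make the midpoint strictly better.
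\end{proof}

When $M=\infty$, conditions \eqref{eq:borch} and \eqref{eq:foc} give the inequality $a\ge1/K$ of \cite{Martin}.

\section{The effect of the wage bounds on the action}\label{sec:action}

\subsection{Comparison of two actions}

We use a wider model. Each action $a$ in a set $A\subset\R$ has an output $X^a\in L^p$ and a utility of wages $u_a:\R\to\R$, concave and differentiable with $u_a'>0$. Higher actions are more productive and more costly: for $a<a'$, the output $X^{a'}$ dominates $X^a$ in the first-order stochastic sense, and $u_{a'}\le u_a$. No continuity or convexity in $a$ is imposed.

The parameters are $\theta=(m,M,r)$, where $m\le M$ and the reservation utility $r$ lies in the range of every $u_a$. Write $V_a(\theta)$ for the value of Section \ref{sec:fixed} with data $(X^a,u_a)$. It is concave in the parameters, because the constraints are jointly convex in $(W,\theta)$. The first lemma concerns a single action, whose index we omit.

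\begin{Lemma}\label{lem:envelope}
Let $(W,\lambda)$ be a Borch pair at $\theta$, with $V(\theta)$ finite. Put
\[
Z=\big(U_P'(X-m)-\lambda u'(m)\big)^+,\qquad Y=\big(\lambda u'(M)-U_P'(X-M)\big)^+,
\]
the latter when $M<\infty$. When one coordinate of $\theta$ is changed to another finite value,
\begin{align*}
V(m',M,r)&\le V(\theta)-(m'-m)\E[Z],\\
V(m,M',r)&\le V(\theta)+(M'-M)\E[Y],\\
V(m,M,r')&\le V(\theta)-(r'-r)\lambda .
\end{align*}
\end{Lemma}

\begin{proof}
Let $m'\le w\le M$. Where $Z>0$, concavity gives
\[
L_\lambda(X,w)\le L_\lambda(X,m)-Z(w-m)\le H_\lambda(X)-Z(m'-m).
\]
Where $Z=0$, the function $L_\lambda(X,\cdot)$ is nondecreasing on $(-\infty,m]$, so the same final bound holds. Now substitute an admissible wage for $w$, take expectations, and use $\E[H_\lambda(X)]=V(\theta)$. The second inequality is symmetric. The third follows from $\E[L_\lambda(X,W')]\le V(\theta)$ for all $I$-valued $W'\in L^p$.
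\end{proof}

Fix $a_0<a_1$, and index the corresponding objects by $0$ and $1$. By Lemma \ref{lem:usc}, quantile coupling allows us to assume $X_1\ge X_0$ almost surely. The sure wages $c_i=u_i^{-1}(r)$ satisfy $c_0\le c_1$. Put
\[
\rho=u_1'/u_0' .
\]
This ratio is nonincreasing exactly when $u_1$ is at least as risk averse as $u_0$ in the Arrow--Pratt sense. Call the pair of actions \emph{additive} if $X_1=X_0+d$ and $u_1=u_0(\cdot-\delta)$ for constants $d,\delta\ge0$. In the standard model every pair is additive.

\begin{Lemma}\label{lem:mult}
Let $(W_i,\lambda_i)$, $i=0,1$, be Borch pairs at the same $\theta$, and suppose $V_1(\theta)<V_0(\theta)$. Then
\begin{equation}\label{eq:compare}
\lambda_1u_1'(w)\ge\lambda_0u_0'(w)
\end{equation}
for some $w\in I$. If the pair of actions is additive, then $\lambda_1\ge\lambda_0$ and \eqref{eq:compare} holds for all $w$.
\end{Lemma}

\begin{proof}
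The event $G=\{X_1-W_1<X_0-W_0\}$ has positive probability. On it $W_1>W_0$, so $W_1>m$ and $W_0<M$. The first-order conditions give, almost surely on $G$,
\begin{equation}\label{eq:chain}
\lambda_1u_1'(W_1)\ge U_P'(X_1-W_1)\ge U_P'(X_0-W_0)\ge\lambda_0u_0'(W_0).
\end{equation}
Since $u_1'(W_0)\ge u_1'(W_1)$ there, \eqref{eq:compare} holds at $w=W_0(\omega)$ for almost every $\omega\in G$.

In the additive case, suppose that $\lambda_1<\lambda_0$. Then \eqref{eq:chain} gives $u_0'(W_1-\delta)>u_0'(W_0)$ on $G$, so $d<W_1-W_0<\delta$ there. In particular $d<\delta$, and outside $G$ we have $W_1-W_0\le d<\delta$. Hence $W_1-\delta<W_0$ almost surely, and
\[
\E[u_1(W_1)]<\E[u_0(W_0)]=r,
\]
where the equality holds because $\lambda_0>0$. This contradicts admissibility of $W_1$. So $\lambda_1\ge\lambda_0$, and $u_1'\ge u_0'$ gives the last claim.
\end{proof}

\begin{Proposition}[Single crossing]\label{prop:cross}
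Let $\theta=(m,M,r)$ and $\hat\theta=(\hat m,\hat M,\hat r)$ satisfy $m\le\hat m$, $M\le\hat M$ and $r\ge\hat r$. Assume one of the following:
\begin{enumerate}
\item[(a)] only the floor changes, and $\rho$ is nonincreasing;
\item[(b)] only the cap changes, and $\rho$ is nondecreasing;
\item[(c)] the pair of actions is additive.
\end{enumerate}
If $V_1(\theta)\ge V_0(\theta)$ and $V_1(\theta)>-\infty$, then $V_1(\hat\theta)\ge V_0(\hat\theta)$.
\end{Proposition}

\begin{proof}
\emph{Step 1: reductions.} In case (c), first raise $M$, then lower $r$, then raise $m$. The first two moves keep $V_1$ finite. It is therefore enough to treat a change of exactly one coordinate. We may assume $V_0(\hat\theta)>-\infty$, which implies
\begin{equation}\label{eq:integrable}
\E[U_P(X_i-\hat m)]>-\infty,\qquad i=0,1.
\end{equation}
Since $V_1(\theta)$ is finite, $c_0\le c_1\le M$ at $\theta$.

The case $M<\hat M=\infty$ follows from that of finite caps, because $V_1$ is nondecreasing in the cap and $V_0(m,M',r)\to V_0(m,\infty,r)$ as $M'\to\infty$. To see this limit, take a convex combination of an optimal uncapped wage and the wage of Lemma \ref{lem:slater}, with small weight on the latter. This makes participation slack at arbitrarily small cost. Truncation at a large $M'$ then preserves participation and does not harm the Principal.

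If the floor changes and $c_1=M$, then $V_1$ is unchanged and $V_0$ does not increase, so the claim holds.

\emph{Step 2: the path.} In the remaining cases, move the changing coordinate linearly, obtaining $\theta_t$ for $t\in[0,1]$, and put $v_i(t)=V_i(\theta_t)$. For $0<t<1$ both sure wages are strictly below the cap. So Borch pairs exist, and $v_i(t)$ is finite by \eqref{eq:integrable} and Lemma \ref{lem:slater}.

Each $v_i$ is concave, and upper semicontinuous by Lemma \ref{lem:usc}. It is thus continuous from $[0,1]$ to $[-\infty,\infty)$ and locally Lipschitz on $(0,1)$. As $v_1(0)$ and $v_0(1)$ are finite, $D=v_1-v_0$ is well defined and continuous with values in $[-\infty,\infty]$. Also $D(0)\ge0$.

\emph{Step 3: $D$ does not decrease while it is negative.} Let $t\in(0,1)$ be a point where both $v_i$ are differentiable and $D(t)<0$. By Lemma \ref{lem:envelope} at $\theta_t$, the derivative $D'(t)$ equals
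\[
(\hat m-m)\,\E[Z_0-Z_1],\qquad(\hat M-M)\,\E[Y_1-Y_0]\qquad\text{or}\qquad(r-\hat r)(\lambda_1-\lambda_0),
\]
according to the coordinate that changes. In the first case $\E[Z_i]<\infty$ by the same lemma, since $v_i$ is finite to the right of $t$.

By Lemma \ref{lem:mult} and the monotonicity of $\rho$, inequality \eqref{eq:compare} holds at the current floor in case (a) and at the current cap in case (b). In case (c) it holds everywhere, and $\lambda_1\ge\lambda_0$. Since $X_1\ge X_0$, inequality \eqref{eq:compare} at the floor gives $Z_1\le Z_0$, and at the cap it gives $Y_1\ge Y_0$. So $D'(t)\ge0$ in every case.

If $D(1)<0$, let $t_0<1$ be the last zero of $D$. On $(t_0,1)$ the function $D$ is negative, hence nondecreasing. This contradicts continuity at $t_0$.
\end{proof}

\subsection{Monotonicity in the standard model}

\begin{Theorem}\label{th:mono}
Consider the standard model with differentiable concave utilities. Let $(m,M,y)$ and $(\hat m,\hat M,\hat y)$ both satisfy \eqref{eq:H}, with
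\[
m\le\hat m,\qquad M\le\hat M,\qquad y\ge\hat y .
\]
Let $(W,a)$ and $(\hat W,\hat a)$ be respective optimal contracts. Then $a\le\hat a$. If $y=\hat y$ and $U_P$ or $U_A$ is strictly concave, then either $a<\hat a$ or the two contracts coincide.
\end{Theorem}

\begin{proof}
If $\hat a<a$, Proposition \ref{prop:cross}(c) with $a_0=\hat a$ and $a_1=a$ shows that $a$ is also optimal in the second problem. This contradicts uniqueness in Theorem \ref{th:char}.

For the second claim, suppose that $a=\hat a$ and $\PP(W\ne\hat W)>0$. By \eqref{eq:bind}, both $\{\hat W<W\}$ and $\{\hat W>W\}$ have positive probability. Use the notation of Theorem \ref{th:char}, with hats for the second problem. On $\{\hat W<W\}$ we have $W>m$ and $\hat W<\hat M$, so
\begin{equation}\label{eq:strict}
\hat\lambda\hat q\le\hat\pi\le\pi\le\lambda q,\qquad \hat q\ge q .
\end{equation}
In particular $\hat\lambda\le\lambda$. Define
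\[
\Delta=\begin{cases}
(\hat\pi-\pi)+Ka\,(\lambda q-\hat\lambda\hat q)&\text{if }Ka\ge1,\\[2pt]
(\hat\pi/\hat\lambda-\pi/\lambda)+Ka\,(q-\hat q)&\text{if }Ka<1.
\end{cases}
\]
By \eqref{eq:foc}, $\E[\Delta]=0$. On $\{\hat W<W\}$, the inequalities \eqref{eq:strict} bound $\Delta$ below by $(Ka-1)(\lambda q-\hat\lambda\hat q)\ge0$ in the first case, and by $(1-Ka)(\hat q-q)\ge0$ in the second.

On $\{\hat W\ge W\}$ we have $\hat\pi\ge\pi$ and $\hat q\le q$, so again $\Delta\ge0$. On $\{\hat W>W\}$ one of these two inequalities is strict, and since $a>0$ we get $\Delta>0$ there. This contradicts $\E[\Delta]=0$.
\end{proof}

By \eqref{eq:bind}, a higher floor leaves the Agent's expected utility unchanged. Under strict concavity of either utility, whenever it changes his contract, it makes him work strictly more.

\subsection{Monotonicity for general production}

Return to the wider model. An action is \emph{optimal at $\theta$} if it maximizes $V_a(\theta)$ and this value is finite.

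\begin{Definition}
The family $(u_a)_{a\in A}$ is \emph{floor-monotone} if the following holds for every differentiable concave $U_P$ with $U_P'>0$ and every stochastically nondecreasing family of output laws with finite $p$-th moments. Whenever $\hat\theta$ is obtained from $\theta$ by raising the floor, $a$ is optimal at $\theta$ and $\hat a$ is optimal at $\hat\theta$, the action $\max(a,\hat a)$ is optimal at $\hat\theta$. \emph{Cap-monotone} families are defined in the same way.
\end{Definition}

When optimal actions are unique, the conclusion reads $a\le\hat a$.

\begin{Theorem}\label{th:general}
\leavevmode
\begin{enumerate}
\item If $u_{a_1}'/u_{a_0}'$ is nonincreasing for all $a_0<a_1$, the family is floor-monotone.
\item If $u_{a_1}'/u_{a_0}'$ is nondecreasing for all $a_0<a_1$, the family is cap-monotone.
\item If all the $u_a$ have the same range, both converses hold.
\end{enumerate}
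\end{Theorem}

\begin{proof}
Statements 1 and 2 follow from Proposition \ref{prop:cross}(a) and (b). For statement 3, fix $a_0<a_1$ violating the relevant condition. There are then wages $b$ and $w$ with $\rho(b)<\rho(w)$, where $b<w$ in the floor case and $b>w$ in the cap case. The point $b$ will be the bound.

\emph{Step 1: the wages.} Take three states with probabilities $(\varepsilon,\varepsilon,1-2\varepsilon)$ and wages $W_i=(b,w,h_i)$. We require $\E[u_0(W_0)]=\E[u_1(W_1)]$, that is,
\[
u_1(h_1)-u_0(h_0)=\frac{\varepsilon}{1-2\varepsilon}\big[(u_0-u_1)(b)+(u_0-u_1)(w)\big].
\]
In the floor case put $h_0=w$ and solve for $h_1$. This is possible for small $\varepsilon>0$, because the common range is an open interval. In the cap case put $h_1=w$ and solve for $h_0$, using that $u_0$ is unbounded below. The right side is nonnegative and $u_1\le u_0$, so $h_0\le h_1$.

Let $r$ be the common expected utility. Take $m=b$ and $M=\infty$ in the floor case, and $m<h_0$ and $M=b$ in the cap case.

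\emph{Step 2: an indifferent Principal.} Put $\lambda_i=1/u_i'(w)$. Choose $\Gamma>1$ such that the numbers $\lambda_iu_i'(b)$ and $\lambda_iu_i'(h_i)$ lie in $[1/\Gamma,\Gamma]$. For the moment let $U_P$ be continuous and piecewise affine, with slopes $\Gamma$, $1$ and $1/\Gamma$ on $(-\infty,-1]$, $[-1,1]$ and $[1,\infty)$. Define
\[
X_i=Q+W_i,\qquad Q=\begin{cases}(-2,0,1)&\text{in the floor case,}\\(2,0,-1)&\text{in the cap case.}\end{cases}
\]
Then $X_1\ge X_0$. In the first state $W_i$ satisfies the first-order inequality at the bound $b$. In the other two, $\lambda_iu_i'(W_i)$ is a supergradient of $U_P$ at $Q$. So $(W_i,\lambda_i)$ is a Borch pair, and $V_0=V_1=\E[U_P(Q)]$.

\emph{Step 3: moving the bound.} Replace the bound by $b+t$, with $|t|$ small. Pay $b+t$ in the first state, and adjust the wage in the second so that participation still binds. This wage is admissible. The Principal's resulting utility has derivative
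\[
\varepsilon\left(\frac{u_i'(b)}{u_i'(w)}-U_P'(Q_1)\right)
\]
at $t=0$, where $Q_1=\mp2$ is her share in the first state. The value $V_i$ is concave in $t$, dominates this utility, and agrees with it at $0$. So it has the same derivative, and
\[
\frac{d}{dt}(V_1-V_0)\Big|_{t=0}=\varepsilon\,\frac{u_0'(b)}{u_1'(w)}\big(\rho(b)-\rho(w)\big)<0 .
\]
For small $t>0$, therefore, $V_1>V_0$ at the bound $b-t$ and $V_1<V_0$ at the bound $b+t$. Mollification approximates $U_P$ uniformly by smooth concave functions with positive derivative, so both strict inequalities persist for such a function.

\emph{Step 4: the other actions.} Put $X^a=X_1$ for $a\ge a_1$, $X^a=X_0$ for $a_0\le a<a_1$, and $X^a=X_0-N$ for $a<a_0$. Actions in the first two groups are no better than $a_1$ and $a_0$ respectively. For large $N$, those in the last group are worse than both, since wages are bounded below. So $a_1$ is optimal at the bound $b-t$, whereas at $b+t$ the action $a_0$ is optimal and $a_1$ is not.
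\end{proof}

\begin{Example}
\leavevmode
\begin{enumerate}
\item \textbf{Monetary cost.} Let $u_a=U_A(\cdot-Ka^2/2)$ for $a\ge0$. These functions have a common range. All the ratios are nonincreasing exactly when the increments $\log U_A'(z+\delta)-\log U_A'(z)$, $\delta>0$, are nondecreasing in $z$. Since $U_A'$ is continuous, this means that $\log U_A'$ is convex. So the family is floor-monotone if and only if absolute risk aversion is nonincreasing (DARA). Likewise it is cap-monotone if and only if absolute risk aversion is nondecreasing (IARA). Both hold only for exponential or affine $U_A$. In particular, the additive production of Theorem \ref{th:mono} cannot be replaced by an arbitrary stochastically increasing one.
\item \textbf{Separable cost.} If $u_a=u-\kappa(a)$ with $\kappa$ nondecreasing, all the ratios equal $1$. The family is floor-monotone and cap-monotone for every differentiable concave $u$ with $u'>0$.
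\end{enumerate}
\end{Example}

\section{Conclusion}

Under Assumption \ref{ass}, a wage cap guarantees an optimal contract in every well-posed problem. With a floor alone, the same guarantee holds exactly under condition $(C_p)$, which every concave Agent satisfies. For differentiable concave utilities in the standard model, raising either bound never lowers the optimal action. For general stochastically increasing production and a quadratic monetary cost, this conclusion holds for all Principals and technologies exactly under DARA in the case of the floor, and exactly under IARA in the case of the cap.

\begin{thebibliography}{99}

\bibitem{AP} R.~J. Aumann and M. Perles. A variational problem arising in economics. \emph{J. Math. Anal. Appl.} 11 (1965), 488--503.

\bibitem{BL} C. Blier-Wong and J.-G. Lauzier. Comonotonic improvement under feasibility constraints. arXiv:2604.24546, 2026.

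\bibitem{Borch} K. Borch. Equilibrium in a reinsurance market. \emph{Econometrica} 30 (1962), 424--444.

\bibitem{FS} D. Filipovi\'c and G. Svindland. Optimal capital and risk allocations for law- and cash-invariant convex functions. \emph{Finance Stoch.} 12 (2008), 423--439.

\bibitem{HT} Y. Huang and N. Touzi. Backward SDE characterization of the finite horizon Principal-Agent problem. arXiv:2608.22818, 2026.

\bibitem{JKS} I. Jewitt, O. Kadan and J.~M. Swinkels. Moral hazard with bounded payments. \emph{J. Econom. Theory} 143 (2008), 59--82.

\bibitem{KRS} O. Kadan, P.~J. Reny and J.~M. Swinkels. Existence of optimal mechanisms in principal-agent problems. \emph{Econometrica} 85 (2017), 769--823.

\bibitem{KS} O. Kadan and J.~M. Swinkels. Minimum payments and induced effort in moral hazard problems. \emph{Games Econom. Behav.} 82 (2013), 468--489.

\bibitem{LLWW} J.-G. Lauzier, L. Lin, P. Wakker and R. Wang. Optimal risk sharing, equilibria, and welfare with empirically realistic risk attitudes. arXiv:2401.03328, 2024.

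\bibitem{LR} M. Ludkovski and L. R\"uschendorf. On comonotonicity of Pareto optimal risk sharing. \emph{Statist. Probab. Lett.} 78 (2008), 1181--1188.

\bibitem{Luenberger} D.~G. Luenberger. \emph{Optimization by Vector Space Methods}. Wiley, 1969.

\bibitem{Martin} J. Martin. The Risk-Sharing problem under limited liability constraints in a single-period model. arXiv:2005.05147, 2020.

\bibitem{MS} P. Milgrom and C. Shannon. Monotone comparative statics. \emph{Econometrica} 62 (1994), 157--180.

\bibitem{Raviv} A. Raviv. The design of an optimal insurance policy. \emph{Amer. Econom. Rev.} 69 (1979), 84--96.

\bibitem{Reichlin} C. Reichlin. Utility maximization with a given pricing measure when the utility is not necessarily concave. \emph{Math. Financ. Econ.} 7 (2013), 531--556.

\end{thebibliography}

\end{document}
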